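\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Pois}{\operatorname{Pois}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\Pn}{\Pr\nolimits_{\pi}}
\newcommand{\Pm}{\Pr\nolimits_{\pi'}}

\begin{document}
\title{Certifying Robot Safety after Replanning around a Conformal Unsafe Region}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A region of suspected unsafe states, calibrated by conformal prediction on human-labeled rollouts, contains most future errors of the policy that was labeled. Steering around the region changes the policy and voids the calibration. We determine exactly how much of the guarantee survives for planners that optimize over a Poisson number of random samples. If the original planner fails outside the region with probability $\delta$, then the constrained planner, allowed to veto $k$ samples while replanning, does so with probability at most $\delta\sum_{j\le k}\ln^j(1/\delta)/j!$. The bound needs no new labels and is attained. It does not depend on the dynamics, cost, horizon, unsafe set, or number of samples drawn or used. From $P$ labeled rollouts one can thus certify about $\ln P$ vetoes, and no method can certify more. The proof rests on a stochastic domination inequality for greedy deletion from a Poisson process, which we obtain by algebraic shifting. We also give sharp guarantees for penalized planning and for backup controllers that return to stored safe trajectories.
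\end{abstract}

\section{Introduction}

A robot that has learned where it tends to fail should stay away from those places. However, what it has learned describes the policy that produced the data. Once the robot acts on it, the robot visits different states, and its remaining failures are the ones the data described least well.

Feldman, Vincent, Adang, Low, and Schwager~\cite{feldman} encounter this problem directly. A human watches rollouts of a policy with failure rate $\beta$ and stops the unsafe ones. Conformal prediction then gives a region $C$ such that the policy fails outside $C$ with probability at most $\epsilon\beta$. When they constrain or penalize their planner to avoid $C$, its failure rate barely responds to $\epsilon$. A backup controller that returns to stored safe trajectories does better, but its guarantee is heuristic. They leave open how to obtain guarantees for a changed policy without collecting more labels.

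We answer this question for sampling-based planners. Such a planner can enforce a constraint lazily: it computes its best plan, vetoes the samples in that plan that are flagged as leading into $C$, and replans. We show that the number of vetoes alone controls the loss of calibration. If the robot halts once an episode needs more than $k$ vetoes, it fails outside $C$ with probability at most
\begin{equation}\label{eq:intro}
\epsilon\beta\sum_{j=0}^{k}\frac{\ln^j(1/\epsilon\beta)}{j!}.
\end{equation}
For $k=0$ this is the guarantee of~\cite{feldman}. For every $k$ it is the exact worst case, even for their nearest neighbor region.

When a plan consists of one sample, the veto count is conditionally Poisson and Eq.~\ref{eq:intro} is easy to derive. The difficulty lies with plans assembled from many samples, as in a roadmap. There one veto can change the entire plan, a sample may matter only in combination with others, and most flagged samples are never examined. We prove that the veto count still dominates a Poisson variable of the right mean.

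The paper makes three contributions.
\begin{itemize}
\item We prove the exact closed-loop law for constrained sampling-based planning, and show that its limit of about $\ln P$ vetoes applies to every method using $P$ labeled rollouts of the original policy.
\item We prove a sharp power law for planning with arbitrary nonnegative penalties on samples.
\item We show that the heuristic guarantee for backup controllers can fail completely under stochastic dynamics. We give a randomized backup rule with a sharp bound on the risk of each return.
\end{itemize}

\section{Literature Review}

We review guarantees that allow the policy to change, and then the probabilistic and combinatorial work on which our proofs draw.

\subsection{Conformal Prediction under Policy Change}

Conformal warning systems~\cite{luo,feldman} and planners~\cite{lindemann} assume that the calibrated quantity has the same distribution at deployment. Total variation bounds~\cite{barber} relax this assumption, but lose an additive constant when the distributions differ substantially. Weighted conformal prediction~\cite{tibshirani} requires likelihood ratios.

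Two recent works are closest in aim. Prinster et al.~\cite{prinster} calibrate a cap on the likelihood ratio between a new policy and a reference policy. They work with explicit policy densities, and their bound includes a stability term. Mirzaeedodangeh et al.~\cite{mirza} transfer guarantees between successive controllers using Lipschitz assumptions and new data at each update. Their sensitivity constant grows exponentially with the horizon. We treat a different class of policies, defined implicitly by discontinuous optimization. For this class we need neither densities nor regularity, and we obtain the exact worst case.

\subsection{Sampling and Deletion}

Lazy checking of constraints and costs is standard in motion planning~\cite{bohlin,dellin}. The fact that discarding one sample at a time produces a Poisson count underlies the last particle method for rare events~\cite{guyader}. Divergence bounds for selecting one sample among many appear in~\cite{beirami}. The thinning argument of Clarkson and Shor~\cite{clarkson} and the discarding bounds of Campi and Garatti~\cite{campi} allow solutions determined by several samples, but deteriorate with their number. Our bound does not. Like the switching lemma~\cite{hastad}, it exploits the fact that the \emph{first} present member of an ordered family is selected.

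Our main tool is Kalai's algebraic shifting~\cite{bjorner,kalai02}. The triangularity argument that we combine with it is modeled on exterior algebra proofs of set-pair and intersection theorems~\cite{frankl,kalai84}. To our knowledge the resulting inequality, Theorem~\ref{thm:poisson}, is new. For penalties we use Finner's inequality~\cite{finner} to obtain a norm bound for decreasing Poisson functionals, in the spirit of~\cite{nourdin}.

\section{Overview of Nearest Neighbor Conformal Prediction}
\label{sec:overview}

Let $\A$ be the unknown set of unsafe states. A rollout $\tau$ of a policy $\pi$ ends on entering $\A$, on reaching a goal, or at a finite time limit. Write $\tau(-1)$ for its last state and $\beta=\Pr[\tau(-1)\in\A]$. Among $P$ independent labeled rollouts, let $x_1,\dots,x_N$ be the last states of the unsafe ones.

Given a dissimilarity $d$, put $\alpha_i=\min_{j\ne i}d(x_j,x_i)$. Let $r$ be the $\lceil(N+1)(1-\epsilon)\rceil$-th smallest $\alpha_i$, or $\infty$ if this rank exceeds $N$. The region of~\cite{feldman} is
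\begin{equation}\label{eq:region}
C=\{x:\min\nolimits_i d(x_i,x)\le r\}.
\end{equation}
The dissimilarity may depend on the safe rollouts. Conditioning on those rollouts and on $N$, Theorem~V.1 of~\cite{feldman} gives, for a new rollout of $\pi$,
\begin{equation}\label{eq:open}
\Pr[\tau(-1)\in\A\setminus C]\le\epsilon\beta.
\end{equation}
We call this event an \emph{uncovered failure}. A monitor that alerts inside $C$ can miss only uncovered failures. If the robot never enters $C$, all its failures are uncovered. Our upper bounds use only Eq.~\ref{eq:open}, so they apply to other calibration methods as well.

\section{Problem Setting}
\label{sec:setting}

At step $t$ the robot has a history $H_t$ of states and executed plans. It draws a set $Z_t$ of samples from a Poisson process with a finite, atomless intensity, which may depend on $H_t$. In other words, it draws a Poisson number of IID samples. Atoms can be removed by attaching a uniform random label to each sample.

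A \emph{plan} is a subset $S\subseteq Z_t$. Its cost $J(H_t;S)\in\mathbb{R}\cup\{\infty\}$ is arbitrary, except that the empty plan, which represents a default action, has finite cost. Ties are broken by a fixed total order. The original policy $\pi$ executes
\begin{equation}
\sigma_t(Z_t)=\arg\min_{S\subseteq Z_t}J(H_t;S).
\end{equation}
The next state is drawn from an arbitrary distribution given $H_t$ and the executed plan. All spaces are standard Borel and all maps are measurable.

In random shooting, a sample is a control sequence and a plan is one sample. A generative policy corresponds to random costs. In a roadmap, samples are waypoints and a plan is a feasible path through them. A planner over a finite library of motion primitives fits the model if each primitive is offered in a Poisson number of copies.

At each step a set $B_t$ of possible samples is \emph{flagged}, for instance those predicted to lead into $C$. We allow $B_t$ to depend in any way on $H_t$ and the labeled data. The constrained policy $\pi'$ executes $\sigma_t(Z_t\setminus B_t)$, which it computes as follows.
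\begin{enumerate}
\item Find the best plan among the remaining samples.
\item If it contains no flagged sample, execute it.
\item Otherwise remove, or \emph{veto}, every flagged sample in that plan, and repeat.
\end{enumerate}
Let $K$ be the total number of samples vetoed during the episode. A flagged sample that never appears in a best plan is not counted. We write $\Pn$ and $\Pm$ for probabilities under the two policies, including the randomness of the labeled data.

\section{Closed-Loop Guarantees for Planning}

\subsection{Main Results}

For an integer $k\ge0$ and $0<u\le1$, define
\begin{equation}
\Psi_k(u)=\Pr[\Pois(\ln\tfrac1u)\le k]=u\sum_{j=0}^k\frac{\ln^j(1/u)}{j!}.
\end{equation}
Set $\Psi_k(0)=0$ and $\Psi_k(u)=1$ for $u>1$. Since $\Psi_k'(u)=\ln^k(1/u)/k!$ on $(0,1)$, this function is nondecreasing and concave. Proofs of the theorems are in the Appendix.

\begin{theorem}[Closed-Loop Law]\label{thm:main}
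Let $E$ be any event determined by the labeled data and the history of the episode. Put $\delta=\Pn[E]$ and $\delta'=\Pm[E]$. For every $k\ge0$,
\begin{equation}\label{eq:joint}
\Pm[E,\ K\le k]\le\Psi_k(\delta).
\end{equation}
More precisely, if $\delta'>0$, then
\begin{equation}\label{eq:cond}
\Pm[K\le k\mid E]\le\Psi_k(\delta/\delta').
\end{equation}
\end{theorem}

Thus, if a constraint makes an event $e^{\lambda}$ times more likely, the veto count on that event stochastically dominates $\Pois(\lambda)$. The theorem also holds conditionally on the labeled data. Because $B_t$ is arbitrary, one labeling session covers every constraint on samples that may be added later.

\begin{corollary}\label{cor:rate}
Suppose that $C$ satisfies Eq.~\ref{eq:open}.
\begin{enumerate}
\item[(a)] If the robot halts as soon as it needs more than $k$ vetoes, its uncovered failure rate is at most $\Psi_k(\epsilon\beta)$.
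\item[(b)] If it halts at each veto independently with probability $1-\theta\in(0,1)$, the rate is at most $(\epsilon\beta)^{1-\theta}$.
\item[(c)] If it never halts, the rate $\beta'$ satisfies
\begin{gather*}
\beta'\le\Psi_k(\epsilon\beta)+\Pm[K>k]\quad\text{for all }k,\\
\beta'\ln\frac{\beta'}{\epsilon\beta}\le\E_{\pi'}[K].
\end{gather*}
\end{enumerate}
\end{corollary}
\begin{proof}
Let $E$ be uncovered failure. Part (a) and the first bound in (c) follow from Eq.~\ref{eq:joint}. The rule in (b) uses an independent budget $G$ with $\Pr[G\ge j]=\theta^j$, and $\E\Psi_G(u)=\E\theta^{\Pois(\ln(1/u))}=u^{1-\theta}$. The last bound is trivial if $\beta'\le\epsilon\beta$. Otherwise Eq.~\ref{eq:cond} gives $\E_{\pi'}[K\mid E]\ge\ln(\beta'/\epsilon\beta)$.
\end{proof}

For $\epsilon\beta=10^{-3}$, budgets of one, two, and three vetoes give rates below $0.8\%$, $3.2\%$, and $8.7\%$. The terms involving $K$ in (c) can be bounded by unlabeled simulation, since running past an unnoticed failure only adds vetoes.

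Theorem~\ref{thm:main} follows from an inequality that makes no reference to planning.

\begin{definition}[Priority Rule]
Take a totally ordered family of finite sets whose last member is $\emptyset$. For a finite set $\xi$, let $\kappa(\xi)$ be the first member contained in $\xi$. We call $\kappa$ a priority rule if $\kappa(\xi\setminus\kappa(\xi))=\emptyset$ for every $\xi$.
\end{definition}

The set of samples vetoed in an episode turns out to be given by such a rule.

\begin{theorem}[Poisson Domination]\label{thm:poisson}
Let $\kappa$ be a measurable priority rule and $\xi$ a Poisson process with finite atomless intensity. For every $k\ge0$,
\begin{equation}
\Pr[|\kappa(\xi)|\le k]\le\Psi_k\big(\Pr[\kappa(\xi)=\emptyset]\big).
\end{equation}
\end{theorem}

Equality holds when $\kappa$ deletes all points in a fixed region. The theorem says that no interaction among the points can do better.

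\begin{remark}
One cannot replace $K$ by the number of replanning rounds, or by the fewest deletions that would have sufficed. Take $s$ disjoint flagged cells, each of intensity $\ln(s/\delta)$. Let the feasible nonempty plans be those with one sample from each cell, and let them be cheaper than the empty plan. Then $\pi$ executes the empty plan with probability at most $\delta$, while $\pi'$ always does. Yet as $s\to\infty$, some cell holds exactly one sample with probability tending to one. One round, or one well-chosen deletion, is then enough.
\end{remark}

\subsection{Optimality}

The bounds cannot be improved by using the particular form of the region.

\begin{theorem}[Exact Worst Case]\label{thm:sharp}
Fix $\epsilon,\beta\in(0,1)$. Let $C$ be given by Eq.~\ref{eq:region}, and flag the samples that lead into $C$. The supremum of the uncovered failure rate, over all $P$ and all systems with original failure rate $\beta$, equals $\Psi_k(\epsilon\beta)$ in Corollary~\ref{cor:rate}(a) and $(\epsilon\beta)^{1-\theta}$ in (b).
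\end{theorem}

The most cautious finite threshold uses $\epsilon=1/(N+1)$. The original uncovered failure rate is then at most $\beta\,\E[1/(N+1)]\le1/(P+1)$. For fixed $\gamma>0$, a budget $k\le(1-\gamma)\ln P$ therefore has a rate tending to zero as $P\to\infty$. No other use of the same data extends this range.

\begin{theorem}[Limit of Offline Certification]\label{thm:lower}
For every $L>0$ there are two systems, differing only in $\A$, with the following properties. In the first, the planner constrained by the true unsafe set always reaches the goal, using $\Pois(L)$ vetoes. Consider any method that turns $P$ labeled rollouts of $\pi$ into a controller. If it reaches the goal without an alert with probability $c$ in the first system, then it fails without an alert with probability at least $c-Pe^{-L}$ in the second.
\end{theorem}

Take $L=(1+\gamma/2)\ln P$. A budget of $(1+\gamma)\ln P$ vetoes almost always suffices in the first system. Any method that matches this performance almost always fails without an alert in the second.

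\subsection{Penalized Planning Extension}

A softer modification assigns each sample a penalty $c_t(z)\in[0,\infty]$, such as a multiple of the amount by which its conformal $p$-value exceeds $\epsilon$. The penalty may depend on the history and the labeled data. A sample is now flagged if its penalty is positive, and $\pi'$ minimizes $J(H_t;S)+\sum_{z\in S}c_t(z)$.

The lazy computation keeps a set $V$ of \emph{charged} samples, initially empty. It minimizes $J(H_t;S)+\sum_{z\in S\cap V}c_t(z)$, adds the flagged samples of the minimizer to $V$, and repeats until $V$ stops growing. The last plan is optimal, because its cost is exact and no other cost is overestimated. Let $K$ count the samples charged during the episode.

\begin{theorem}[Penalized Planning]\label{thm:soft}
For $E$ and $\delta$ as in Theorem~\ref{thm:main} and $\theta\in(0,1)$,
\begin{equation}\label{eq:soft}
\E_{\pi'}[\theta^K\mathbf{1}_E]\le\delta^{1-\theta}.
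\end{equation}
Consequently $\Pm[E,\ K\le k]\le e\sqrt{k}\,\Psi_k(\delta)$ for $1\le k\le\ln(1/\delta)$.
\end{theorem}

Corollary~\ref{cor:rate}(b) thus holds unchanged for penalties. It remains sharp, since infinite penalties are constraints.

\section{Closed-Loop Guarantees for Backup Control}

The backup controller of~\cite{feldman} responds to an alert by steering to the nearest stored safe rollout and then releasing control to $\pi$. Its heuristic failure rate is $\epsilon\beta$, on the premise that the steering itself rarely fails. We examine what happens even when the steering is perfect. In this section $\pi$ is any Markov policy, and the clock used for the time limit is part of the state.

Under stochastic dynamics, a stored rollout may have been safe only by luck, and many alerts may be routed to it. We therefore consider the following \emph{randomized release}, with a parameter $m$.
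\begin{enumerate}
\item Choose, by any rule, $m$ distinct safe rollouts and one state on each.
\item Pick one of them uniformly, say rollout $i$, and steer to its chosen state.
\item Resume $\pi$ from that state. Monitor the region $C^{-i}$ built without rollout $i$.
\end{enumerate}
Rollout $i$ is left out because safe rollouts may shape the dissimilarity. A failure is uncovered if it lies outside the region currently monitored. Put $\Phi(a)=a\ln(1+1/a)$.

\begin{theorem}[Backup Error Rate]\label{thm:backup}
Suppose the robot starts under $\pi$ while monitoring $C$, interrupts $\pi$ whenever it chooses, and attempts at most $n_B$ randomized releases. The probability of an uncovered failure while $\pi$ is in control is at most
\begin{equation}
\epsilon\beta+n_B\,\Phi(P\epsilon\beta/m).
\end{equation}
\end{theorem}

If $m$ is a fixed fraction of $P$, each release costs $O(\epsilon\beta\ln(1/\epsilon\beta))$. These costs add, whereas vetoes can multiply the risk. Both the randomization and the logarithm are needed.

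\begin{theorem}[Sharpness for Nearest Rollouts]\label{thm:backupsharp}
Fix $\epsilon,\beta\in(0,1)$. Suppose that steering is perfect, and that upon an alert the robot chooses the $m$ nearest safe rollouts and the nearest state on each.
\begin{enumerate}
\item[(a)] For $m=1$, the uncovered failure rate can be arbitrarily close to $\beta$. This holds whether $C$ or $C^{-i}$ is monitored.
\item[(b)] For $m=\lceil\gamma P\rceil$ with $0<\gamma<1-\beta$, the probability of an uncovered failure after a release can be arbitrarily close to $\Phi(\epsilon\beta/\gamma)$.
\end{enumerate}
\end{theorem}

By part (a), returning to the nearest safe rollout may give essentially no improvement, however small $\epsilon$ is.

\section{Conclusion}

A calibrated unsafe region keeps a precisely known part of its guarantee when a sampling-based planner avoids it. The loss is governed by the number of vetoed samples, which the planner observes as it runs. The Poisson law is the exact worst case, and about $\ln P$ vetoes is the limit for any method using $P$ rollouts of the original policy. Penalized planning obeys the corresponding power law. Returning to stored safe data has an additive cost, provided that the returns are spread over many rollouts.

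\section{Limitations}

The planning results require a Poisson number of samples, both during labeling and at deployment, and flags or penalties attached to individual samples. They do not cover the deterministic continuous optimizer used in the experiments of~\cite{feldman}. They bound uncovered failures and do not promise task completion. They also assume that halting is safe, and with densely sampled plans the budget may run out quickly. Theorem~\ref{thm:lower} concerns rollouts of the original policy and does not restrict methods that request other labels.

Theorem~\ref{thm:backup} excludes failures during steering and assumes that the stored state is reached exactly. The counterexample in Theorem~\ref{thm:backupsharp} needs stochastic dynamics. We do not know whether the factor $e\sqrt{k}$ in Theorem~\ref{thm:soft} can be removed. We report no experiments.

\appendix
\section*{Proofs}

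A \emph{complex} is a family of subsets of $[n]=\{1,\dots,n\}$ that is closed under taking subsets. It is \emph{shifted} if replacing an element of a member by a smaller element outside that member always gives a member. Let $e_1,\dots,e_n$ be the standard basis of $\mathbb{R}^n$. For any basis $f_1,\dots,f_n$, write $f_S$ for the exterior product of the $f_i$, $i\in S$, in increasing order. We use the following published result.

\begin{lemma}[Algebraic Shifting~\cite{bjorner,kalai02}]\label{lem:shift}
For every complex $\Delta$ on $[n]$ there are a basis $f_1,\dots,f_n$ of $\mathbb{R}^n$ and a shifted complex $\Delta'$ on $[n]$ such that the images of the $f_S$, $S\in\Delta'$, form a basis of the graded quotient
\[
\textstyle\bigwedge\mathbb{R}^n\big/\operatorname{span}\{e_S:S\notin\Delta\}.
\]
In particular, $\Delta$ and $\Delta'$ have equally many members of each size.
\end{lemma}

\begin{lemma}[Finite Deletion Inequality]\label{lem:finite}
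Let $\kappa$ be a priority rule on $[n]$. Let $\mu_p$ be the law of a set containing each element independently with probability $p\in(0,1)$. If $\ell\ge0$ is an integer with $\mu_p(\kappa=\emptyset)\le(1-p)^\ell$, then
\[
\mu_p(|\kappa|\le k)\le\Pr[\Bin(\ell,p)\le k].
\]
\end{lemma}
\begin{proof}
Let $\Delta=\{F:\kappa(F)=\emptyset\}$. These are the sets containing no nonempty member of the ordered family, so $\Delta$ is a complex. It contains $\emptyset$, which forces $\ell\le n$. Take $\Delta'$ and $f_1,\dots,f_n$ from Lemma~\ref{lem:shift}, and put
\begin{align*}
\mathcal{G}&=\{G:|\kappa(G)|\le k\},\\
\mathcal{G}'&=\{S\cup T:S\in\Delta',\ |T|\le k\}.
\end{align*}
Subscripts will denote the members of a given size.

\emph{Step 1: $|\mathcal{G}_j|\le|\mathcal{G}'_j|$ for every $j$.} By Lemma~\ref{lem:shift}, for each $F\in\Delta$ there is a vector $v_F\in\operatorname{span}\{f_S:S\in\Delta'_{|F|}\}$ of the form
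\begin{equation}\label{eq:vF}
v_F=e_F+\sum_{S\notin\Delta}a_{F,S}\,e_S.
\end{equation}
For $G\in\mathcal{G}_j$ we have $G\setminus\kappa(G)\in\Delta$, so we may define
\[
w_G=e_{\kappa(G)}\wedge v_{G\setminus\kappa(G)}.
\]
Expanding $e_{\kappa(G)}$ in the basis $(f_T)$ shows that $w_G$ lies in $\operatorname{span}\{f_S:S\in\mathcal{G}'_j\}$.

Consider the coefficient of $e_H$ in $w_G$, for $G,H\in\mathcal{G}_j$. It vanishes unless $\kappa(G)\subseteq H$. In that case $\kappa(H)$ equals or precedes $\kappa(G)$. If they are equal, then $H\setminus\kappa(G)\in\Delta$. By Eq.~\ref{eq:vF}, the coefficient is then $\pm1$ for $H=G$ and zero otherwise. When $\mathcal{G}_j$ is sorted by $\kappa$, the matrix of these coefficients is therefore triangular with nonzero diagonal. The $w_G$ are linearly independent, which proves the claim.

\emph{Step 2: bounding $\mu_p(\mathcal{G}')$.} Let $H^-$ be $H$ without its $k$ largest elements, or $\emptyset$ if $|H|\le k$. Suppose $H=S\cup T$ with $S\in\Delta'$ and $|T|\le k$. Since $\Delta'$ is shifted, the $|S|$ smallest elements of $H$ form a member of $\Delta'$. That member contains $H^-$, so $H^-\in\Delta'$. Let $\nu$ be the law of $H^-$ for $H\sim\mu_p$. With Step 1 we obtain
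\[
\mu_p(\mathcal{G})\le\mu_p(\mathcal{G}')\le\nu(\Delta').
\]
With $\rho=p/(1-p)$, the likelihood ratio is
\[
\frac{\nu(F)}{\mu_p(F)}=
\begin{cases}
\binom{n-\max F}{k}\rho^k,&F\ne\emptyset,\\[2pt]
\sum_{j\le k}\binom nj\rho^j,&F=\emptyset.
\end{cases}
\]
This is nonincreasing in $\max F$, where $\max\emptyset=0$. Let $\mathcal{M}$ consist of all subsets of $[n-\ell]$, and let $b$ be the smallest ratio on $\mathcal{M}$. The ratio is at most $b$ outside $\mathcal{M}$, so
\[
\nu(\Delta')-\nu(\mathcal{M})\le b\big(\mu_p(\Delta')-\mu_p(\mathcal{M})\big)\le0.
\]
The last step uses $\mu_p(\Delta')=\mu_p(\Delta)\le(1-p)^\ell=\mu_p(\mathcal{M})$. Finally, $H^-\in\mathcal{M}$ exactly when $H$ contains at most $k$ of the $\ell$ largest elements of $[n]$. Hence $\nu(\mathcal{M})=\Pr[\Bin(\ell,p)\le k]$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:poisson}}
\begin{proof}
Let $\Lambda$ be the total intensity and $W=\Pr[\kappa(\xi)=\emptyset]\ge e^{-\Lambda}$. We may assume $W<1$. For $n>\Lambda$, draw $X_1,\dots,X_n$ IID from the normalized intensity. They are almost surely distinct. Independently draw $G\sim\mu_p$ with $p=\Lambda/n$, and put $X_G=\{X_i:i\in G\}$. This set consists of $\Bin(n,p)$ IID points, so its law converges in total variation to that of $\xi$.

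Let $W_n=\Pr[\kappa(X_G)=\emptyset\mid X_1,\dots,X_n]$. Then $\E W_n\to W$. Disjoint index sets give independent samples. Hence, for an independent copy $G'$ of $G$,
\[
\operatorname{Var}W_n\le\Pr[G\cap G'\ne\emptyset]\le np^2\to0.
\]
Fix $0<\lambda<\ln(1/W)$ and let $\ell=\lfloor\lambda/p\rfloor$. Since $(1-p)^\ell\to e^{-\lambda}>W$, we have $W_n\le(1-p)^\ell$ with probability tending to one. Given the $X_i$, the restriction of $\kappa$ is a priority rule on $n$ points. Lemma~\ref{lem:finite} gives
\[
\Pr[|\kappa(X_G)|\le k]\le\Pr[\Bin(\ell,p)\le k]+o(1).
\]
Let $n\to\infty$ and then $\lambda\uparrow\ln(1/W)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Split $Z_t$ into $Y_t=Z_t\setminus B_t$ and $\xi_t=Z_t\cap B_t$. Given the past, these are independent Poisson processes. The plan executed by $\pi'$ depends only on $Y_t$ and $H_t$. We can therefore generate the whole episode of $\pi'$ first and draw the $\xi_t$ afterwards.

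Let $\mathcal{F}$ be generated by the labeled data, the history of this episode, and all the $Y_t$. Given $\mathcal{F}$, the number of steps $T$ is fixed. The disjoint union $\xi$ of the $\xi_t$ is then a Poisson process with finite atomless intensity. Let $\kappa(\xi)$ be the set of all vetoed samples, so that $K=|\kappa(\xi)|$. We show that, given $\mathcal{F}$, this is a priority rule.

The \emph{transcript} of $\xi$ lists every plan computed during the episode, in order. It contains exactly $T$ plans without flagged samples, and each of these ends a step. So no transcript is a proper prefix of another. At the first position where two transcripts differ, both runs are in the same step and have vetoed the same samples. Order the transcripts by the planner's preference between the two plans at that position. This lexicographic order is total.

Suppose $\kappa(\xi)\subseteq\xi'$ and the two transcripts differ. Let $S$ be the plan in the transcript of $\xi$ at the first difference. Its flagged samples lie in $\kappa(\xi)\subseteq\xi'$ and have not yet been vetoed. Thus $S$ is available to the run on $\xi'$, which must have found a preferred plan. The transcript of $\xi'$ therefore comes first.

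Applying this in both directions shows that $\kappa(\xi)=\kappa(\xi')$ forces equal transcripts. The transcript also determines $\kappa$, so the values of $\kappa$ inherit a total order. By the previous paragraph, $\kappa(\xi')$ is the first value contained in $\xi'$, and $\emptyset$ is the last value. Once $\kappa(\xi)$ is removed, the best plan at each step has no flagged sample. Hence $\kappa(\xi\setminus\kappa(\xi))=\emptyset$, as required.

Put $W=\Pm[K=0\mid\mathcal{F}]$. Theorem~\ref{thm:poisson} gives
\[
\Pm[K\le k\mid\mathcal{F}]\le\Psi_k(W).
\]
Run $\pi$ and $\pi'$ with the same samples and noise until the first veto. If $K=0$, their episodes coincide. Since $E\in\mathcal{F}$,
\[
\E_{\pi'}[W\mathbf{1}_E]=\Pm[E,\ K=0]\le\delta.
\]
Jensen's inequality, conditional on $E$, now yields Eq.~\ref{eq:cond}. Concavity and $\Psi_k(0)=0$ give $\delta'\Psi_k(\delta/\delta')\le\Psi_k(\delta)$. This proves Eq.~\ref{eq:joint}, which is trivial if $\delta'=0$.
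\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}
\begin{proof}
Let each state consist of a name and a real position, and let $d$ be the distance between positions. The start and the goal have position $3$. Fix $0<\delta<\epsilon\beta$.

At the start the planner draws $\Pois(\ln(1/\delta))$ samples, and it draws none later. Plans with one sample are cheaper than the empty plan, and larger plans are infeasible. Every plan with one sample leads to a safe state $a$ at position $0$. From $a$ the system moves to an unsafe state at position $0$ with probability $(\beta-\delta)/(1-\delta)$, and otherwise to the goal. The empty plan leads to an unsafe state with position uniform on $[4,5]$.

The original failure rate is $\beta$. A fraction $1-\delta/\beta>1-\epsilon$ of the failures occur at position $0$. As $P\to\infty$, with probability tending to one, $r=0$ and $C$ consists of the states at position $0$ and at finitely many positions in $[4,5]$. Every sample is then flagged, so $K\sim\Pois(\ln(1/\delta))$. Unless the robot halts, it executes the empty plan and almost surely fails outside $C$. The two rates tend to $\Psi_k(\delta)$ and $\delta^{1-\theta}$. Let $\delta\uparrow\epsilon\beta$.
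\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Use the preceding planner with $\Pois(L)$ samples. Now every plan with one sample leads directly into $\A$. The empty plan leads to a state $z$ and from there to the goal. The state $z$ is safe in the first system and unsafe in the second.

The two labeled datasets can be coupled to agree unless some rollout draws no samples, which has probability at most $Pe^{-L}$. When they agree, the method returns the same controller. Any run that reaches the goal without an alert in the first system passes through $z$ without an alert. The same run fails without an alert in the second.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:soft}}
\begin{proof}
By continuity we may take $\theta=a/b$ with integers $0<a<b$. First consider one step, with the data, the history, and the unflagged samples $Y$ fixed. Let $\nu$ be the intensity of flagged samples. Let $\xi_\lambda$ be Poisson with intensity $\lambda\nu$, and put $\xi=\xi_1$. Write $\int\cdot\,dD=\sum_{j\ge0}\frac1{j!}\int\cdot\,d\nu^j$ for integration over finite sets. The Mecke formula~\cite{last} states that, for $g\ge0$,
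\begin{equation}\label{eq:mecke}
\E\sum_{D\subseteq\xi_\lambda}g(D,\xi_\lambda\setminus D)=\int\lambda^{|D|}\,\E g(D,\xi_\lambda)\,dD.
\end{equation}

\emph{Step 1: a norm bound.} If $f\ge0$ is nonincreasing under inclusion, then
\begin{equation}\label{eq:norm}
\big(\E f(\xi)^{1/\theta}\big)^\theta\le\E f(\xi_\theta).
\end{equation}
To see this, split $\xi$ into $b$ independent parts of intensity $\nu/b$. Let $\zeta_1,\dots,\zeta_b$ be the unions of $a$ cyclically consecutive parts. Then $f(\xi)^{b/a}\le\prod_if(\zeta_i)^{1/a}$. Finner's inequality~\cite{finner} states that $\E\prod_ig_i^{1/a}\le\prod_i(\E g_i)^{1/a}$ for nonnegative functions of independent variables, when each variable enters exactly $a$ of the functions. This gives Eq.~\ref{eq:norm}.

\emph{Step 2: one planning step.} Let $S^*$ be the penalized plan and $R$ its set of flagged samples. Let $D=V\setminus R$ be the other charged samples, and call $(R,D)$ the outcome. We use two properties.

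First, removing uncharged flagged samples does not change the run, because none of its plans contains them. Second, $S^*$ is the unpenalized optimum once $D$ is removed. Indeed, a plan avoiding $D$ carries a charge no larger than that of $S^*$, which is finite. If it beat $S^*$ without charges, it would also beat $S^*$ in the last round. In particular $S^*=\sigma(Y\cup R)$.

Define
\[
f_R(u)=\int\theta^{|D|}\,\mathbf{1}[u\cup R\cup D\text{ has outcome }(R,D)]\,dD.
\]
Let $\omega(R)$ be the probability that the flagged part of $\sigma(Y\cup R\cup\xi)$ is $R$. By the first property, $f_R$ is nonincreasing. By the second, $\Pr[f_R(\xi)>0]\le\omega(R)$. H\"older's inequality and Eq.~\ref{eq:norm} give
\[
\E f_R(\xi)\le\omega(R)^{1-\theta}\,\E f_R(\xi_\theta).
\]
Put $w(R)=\theta^{|R|}\E f_R(\xi_\theta)$. By Eq.~\ref{eq:mecke}, $\E f_R(\xi_\theta)$ is the probability that the penalized plan on $Y\cup R\cup\xi_\theta$ has flagged part $R$. Hence $w\le1$, and a second application gives $\int w(R)\,dR=1$.

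For a function $\phi\ge0$ of the plan, write $\phi_R=\phi(\sigma(Y\cup R))$. Using Eq.~\ref{eq:mecke}, then Jensen's inequality and $w\le1$, we obtain
\begin{align}
\E[\theta^{|V|}\phi(S^*)^{1-\theta}]
&=\int\theta^{|R|}\phi_R^{1-\theta}\,\E f_R(\xi)\,dR\nonumber\\
&\le\int w(R)\big(\omega(R)\phi_R\big)^{1-\theta}dR\nonumber\\
&\le\Big(\int\omega(R)\phi_R\,dR\Big)^{1-\theta}\nonumber\\
&=\big(\E\phi(\sigma(Y\cup\xi))\big)^{1-\theta}.\label{eq:step}
\end{align}
By concavity, Eq.~\ref{eq:step} remains true when both expectations include $Y$.

\emph{Step 3: the episode.} Given the data and a history, let $U$ be the probability of $E$ under $\pi$. Let $U'$ be the expectation under $\pi'$ of $\mathbf{1}_E$ times $\theta$ raised to the number of future charges. At terminal histories $U'=U^{1-\theta}$. Suppose $U'\le U^{1-\theta}$ at the next step. Let $\phi(S)$ be the expected next value of $U$ after executing $S$. By Jensen's inequality, the expected next value of $U'$ is at most $\phi(S)^{1-\theta}$. Eq.~\ref{eq:step} then gives $U'\le U^{1-\theta}$ at the current step. Backward induction and averaging over the data and initial state prove Eq.~\ref{eq:soft}.

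Finally, suppose $\delta>0$, the other case being immediate. Put $L=\ln(1/\delta)$ and take $\theta=k/L$, with the case $k=L$ following by continuity. Then
\[
\Pm[E,\ K\le k]\le\theta^{-k}\delta^{1-\theta}=\delta(eL/k)^k.
\]
Since $k!\le e\sqrt{k}(k/e)^k$, this is at most $e\sqrt{k}\,\Psi_k(\delta)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:backup}}
\begin{proof}
Put $\delta=\epsilon\beta$. Before the first interruption the robot follows $\pi$, so this phase contributes at most $\delta$.

Given $C^{-i}$, let $h_i(x)$ be the probability that $\pi$, started at $x$, fails outside $C^{-i}$. Let $M_i$ be the maximum of $h_i$ along rollout $i$ if that rollout is safe, and zero otherwise. For $0<u\le1$, let $A_u$ be the event that $h_i$ reaches at least $u$ along rollout $i$. This rollout is independent of $C^{-i}$. Applying the Markov property at the first such time, and Eq.~\ref{eq:open} for $P-1$ rollouts, gives
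\[
u\Pr[A_u]\le\delta,\qquad\Pr[M_i\ge u]\le(1-u)\Pr[A_u].
\]

Let $\overline{M}$ be the mean of the $m$ largest $M_i$. Given the data and the past, a randomized release leads to an uncovered failure before the next interruption with probability at most $\overline{M}$. This holds however the $m$ states were chosen. Moreover,
\begin{align*}
m\,\E\overline{M}&=\int_0^1\E\min\big(m,\#\{i:M_i\ge u\}\big)\,du\\
&\le\int_0^1\min\Big(m,\,P\delta\frac{1-u}{u}\Big)du\\
&=P\delta\ln\Big(1+\frac{m}{P\delta}\Big).
\end{align*}
Sum over the at most $n_B$ attempts.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:backupsharp}}
\begin{proof}
Use named states and positions as in the proof of Theorem~\ref{thm:sharp}. Fix $0<\delta<\epsilon\beta$ and an integer $n\ge1$. Put $s=1-\beta+\delta$ and $q=(\delta/s)^{1/n}$.

With probability $\beta-\delta$, the system moves from the start to a safe state $a$ at position $0$, and then to an unsafe state at position $0$. With probability $s$, it enters rung $0$ of a ladder of safe states, whose rung $j$ has position $2-j/n$. From rung $j<n$ it advances with probability $q$, and otherwise moves to the goal. From rung $n$ it moves to an unsafe state with position uniform on $[4,5]$. The failure rate is $\beta$.

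As $P\to\infty$, with probability tending to one, $C$ and all the $C^{-i}$ have radius zero and contain $a$. The robot is then alerted at $a$, and the nearest safe rollouts are those that climbed highest. A release at rung $j$ leads to an uncovered failure with probability $q^{n-j}$.

For (a), some safe rollout reaches rung $n-1$ with probability tending to one. The uncovered failure rate therefore tends to $\delta+(\beta-\delta)q$. This tends to $\beta$ as $n\to\infty$.

For (b), a rollout is safe and reaches rung $j$ with probability
\[
sq^j(1-q^{n-j})=\delta\frac{1-u}{u},\qquad u=q^{n-j}.
\]
Let $P\to\infty$ and then $n\to\infty$. Since $\gamma<1-\beta$, the mean failure probability over the chosen states tends to
\[
\frac1\gamma\int_0^1\min\Big(\gamma,\,\delta\frac{1-u}{u}\Big)du=\Phi(\delta/\gamma).
\]
Finally let $\delta\uparrow\epsilon\beta$.
\end{proof}

\end{document}
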